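# When Is SVD More Than Weak Augmentation? The Trade-off Between Labeling Error, Connectivity and Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral contrastive learning require a small labeling error $\alpha$ and a large eigenvalue $\lambda_{k+1}$ of the augmentation graph, where $k$ is the embedding dimension. Chen et al. (2025) proposed lowering $\alpha$ by truncating the singular value decomposition (SVD) of each image, and argued that $\lambda_{k+1}$ may fall as a result. Weakening the augmentation has the same two effects. We ask whether SVD, or any other preprocessing, obtains a better trade-off. We study $K$ Gaussian classes with random means in a known $D$-dimensional subspace, and allow every pipeline that does not know the means. When $K\le k\ll KD$, random masking alone minimizes the labeling error at each connectivity, up to a factor that tends to one as the classes separate. When $k\ge K(D+1)$, dimensionality reduction does strictly better. More generally, for $KD^{j-1}\ll k\ll KD^j$, reduction followed by Gaussian noise has connectivity $1-p^j$ at the labeling error of a mask with connectivity $1-p$. This is optimal in the same sense, except possibly at connectivity above $24/25$ for odd $j\ge3$. With many classes we obtain the exact limiting trade-off, including at large labeling errors. The proofs rest on a sharp inequality for Gaussian mixtures, derived from Ehrhard's inequality.

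## 1. Introduction

Contrastive learning trains an encoder to agree on two augmented views of one image. HaoChen et al. (2021) analyzed it through the augmentation graph, which joins views that can come from the same image. In the form used by Chen et al. (2025, Theorem 4.9), the resulting bound on the linear probe error is

$$\frac{4\alpha}{\lambda_{k+1}}+8\alpha. \tag{1}$$

Here $\alpha$ is the probability that augmentation changes the label, and $\lambda_{k+1}$ is the $(k+1)$-th smallest eigenvalue of the normalized Laplacian.

Chen et al. (2025) replace each image by its rank-$q$ truncation before augmenting it. They assume that a suitable $q$ lowers $\alpha$, and give a trace argument suggesting that $\lambda_{k+1}$ can drop too. Their recommendation combines SVD with weak augmentation, data inflation and a moderate $k$.

This raises a question. Weak augmentation already exchanges connectivity for label accuracy. *Can dimensionality reduction reach a pair $(\alpha,\lambda_{k+1})$ that a weaker augmentation cannot, and what is the best pair that any preprocessing can reach?* We answer this in a Gaussian model, where the answer is governed by $k$. The contributions are as follows.

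- *A limit for all pipelines.* Theorem 4.1 is a nonasymptotic inequality between $\alpha$, $\lambda_{k+1}$ and $k$. It covers arbitrary nonlinear and randomized preprocessing and augmentation, and holds simultaneously for exponentially many candidates.

- *The role of dimensionality reduction.* For $k\ll KD$, masking alone essentially meets this limit. For larger $k$ the limit rises in steps. Masking stays on the first step, while reduction followed by noise reaches the higher ones (Theorem 4.2). Per-image SVD does so for images with a strong low-rank template (Theorem 4.3).

- *The optimal labeling error.* We determine it, including its leading constant, for well-separated classes (Theorem 4.5), and exactly in the limit of many classes (Theorem 4.6). We also find the smallest value of (1) that any pipeline can achieve (Corollary 4.7).

## 2. Related Works

**Labeling error and connectivity.** HaoChen et al. (2021), Wang et al. (2024) and Chen et al. (2025) bound the downstream error in terms of these two quantities. Wang et al. also plot their trade-off numerically, for one family of noise on a planar Gaussian mixture. Cui et al. (2025) obtain a related trade-off between two distances, and Oberman (2026) uses a label-crossing cut in a transductive bound. Johnson et al. (2023) and Zhai et al. (2024) develop the operator description of the graph used below. These works evaluate a given augmentation. To our knowledge, the best pair $(\alpha,\lambda_{k+1})$ over all task-agnostic pipelines has not been determined before.

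**Optimal views.** Tian et al. (2020) characterize optimal views when the task is known. Our pipelines resemble relays that do not know the codebook (Sanderovich et al., 2008). Noisy projections are known to be optimal for the Gaussian information bottleneck (Chechik et al., 2005). These results constrain mutual information or communication rate. A spectral constraint is different: a random mask retains infinite mutual information with the image and still has a spectral gap.

**Techniques.** Representing a convex function of a Gaussian vector as a convex function of one Gaussian variable is a known use of Ehrhard's inequality; see Paouris and Valettas (2018). The sign-change argument in Lemma B.2 is in the style of Karlin and Novikoff (1963). The spectra of masking and Gaussian noise come from the classical Hoeffding and Hermite decompositions (O'Donnell, 2014).

## 3. Preliminaries

**Assumption 3.1 (Data).** Fix a background $\bar x_0\in\mathbb R^d$ and a subspace $S$ of dimension $D$, with orthogonal projection $P_S$. The means $\mu=(\mu_1,\dots,\mu_K)$, $K\ge2$, are drawn once, independently from $N(0,\gamma^2P_S/D)$. Given $\mu$, an original sample is

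$$\bar x=\bar x_0+\mu_y+\xi,\qquad y\sim\mathrm{Unif}[K],\quad \xi\sim N(0,I_d),$$

with $y$ and $\xi$ independent. We assume $\gamma\ge1$ and $\delta:=\gamma^2/\sqrt D\le1/4$.

Thus $S$ contains all the semantic information, and $|\mu_c|\approx\gamma$.

**Definition 3.2 (Pipeline).** A pipeline is a Markov kernel $Q$ from $\mathbb R^d$ to a standard Borel space. It produces a view $x\sim Q(\cdot\mid\bar x)$. It may depend on $\bar x_0,S,K,\gamma$, but not on $\mu$.

Truncated SVD of any rank, followed by any composition of crops, color distortions and masks, is a pipeline.

**For the labeling error**, we give each view its most probable label:

$$\alpha=\min_h\ \mathbb P_\mu\big(h(x)\ne y\big).$$

The subscript $\mu$ means that the means are held fixed. Any other labeling of views has at least this error, so our lower bounds apply to it too.

**For the connectivity**, let $Tg=\mathbb E_\mu[g(\bar x,y)\mid x]$, a contraction between $L^2$ spaces, and put

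$$1-\lambda_{k+1}=\inf_{\dim V\le k}\ \sup_{g\perp V,\ \|g\|=1}\|Tg\|^2. \tag{2}$$

For a positive pair $(x,x^+)$ we have $TT^*f=\mathbb E_\mu[f(x^+)\mid x]$, the random walk on the augmentation graph. So (2) gives the usual Laplacian eigenvalues when the graph is finite. Both $\alpha$ and $\lambda_{k+1}$ are functions of $\mu$, and $o_P(1)$ refers to the randomness of $\mu$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$\mathrm{acc}(b)=\int\Phi(t+b)^{K-1}\varphi(t)\,dt,\qquad \mathrm{err}(b)=1-\mathrm{acc}(b).$$

Then $\mathrm{err}(b)$ is the Bayes error for $K$ orthogonal means of length $b$ in unit Gaussian noise.

We call $p\in(0,1]$ **$j$-admissible** if $j=1$, or $j$ is even, or $p^j\ge1/25$.

## 4. Main Results

### 4.1 Theoretical Cost of Reducing Labeling Error

A mask that keeps a fraction $p$ of the pixels has labeling error about $\mathrm{err}(\gamma\sqrt p)$. The first theorem bounds the connectivity of any pipeline with a smaller error. All proofs are in Appendix C.

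**Theorem 4.1 (Trade-off for All Pipelines).** *Let Assumption 3.1 hold. Fix $1\le j\le D$, $\epsilon\ge\delta$ and a finite family $\mathcal Q$ of pipelines. With probability at least*

$$1-2|\mathcal Q|\exp\!\Big(-\frac{\epsilon^2KD}{18\gamma^2}\Big),$$

*the following holds for every $Q\in\mathcal Q$, every $k$ and every $j$-admissible $p$. If $\alpha\le\mathrm{err}(\gamma\sqrt p)-2\epsilon$, then*

$$\lambda_{k+1}\le1-(1-\alpha)^2p^{\,j}+\frac{k}{K\binom Dj}+13j\epsilon .$$

We comment on three parts of the statement.

**(1) The term $k/(K\binom Dj)$.** A pipeline that does not know the class directions must preserve a typical direction of $S$. It then also preserves products of $j$ noise coordinates within each class. These supply $K\binom Dj$ test functions in (2), and a much smaller $k$ cannot exclude them.

**(2) The family $\mathcal Q$.** One may select among $\exp(o(KD/\gamma^2))$ pipelines with full knowledge of $\mu$. This covers tuning the rank and the augmentation on downstream accuracy. The exponential scale is necessary. For fixed $K$ and $\gamma$, a net of $e^{O(D)}$ candidate means contains one close to $\mu$ with high probability. The pipeline that outputs this candidate's Bayes label has $\lambda_{K+1}=1$ and nearly the Bayes error.

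**(3) The data model.** The bound also holds for images generated from $\bar x$ by any random map that does not depend on $\mu$, such as a nonlinear renderer with a random background. Absorbing the map into the pipeline leaves $\alpha$ unchanged. It composes $T$ with a contraction, so it can only increase $\lambda_{k+1}$.

### 4.2 Dimensionality Reduction Compared with Weak Augmentation

For $p\in(0,1]$ and a fresh $\xi'\sim N(0,I_d)$, consider three pipelines.

- $\mathrm{Mask}_p$ reveals each pixel, with its position, independently with probability $p$.
- $\mathrm{Noise}_p$ outputs $\sqrt p\,(\bar x-\bar x_0)+\sqrt{1-p}\,\xi'$.
- $\mathrm{Red}_p$ reduces the dimension first, and outputs $\sqrt p\,P_S(\bar x-\bar x_0)+\sqrt{1-p}\,\xi'$.

**Theorem 4.2 (Reference Pipelines).** *Fix $p$. As $\delta\to0$, with $K$ and $\gamma$ allowed to vary, all three pipelines have $\alpha=\mathrm{err}(\gamma\sqrt p)+o_P(1)$. For every $\mu$ and $j\ge1$, their connectivities are as follows.*

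| Pipeline | Range of $k$ | $\lambda_{k+1}$ |
|---|---|---|
| $\mathrm{Mask}_p$ | $k\ge K$ | $1-p$ |
| $\mathrm{Noise}_p$ | $K\le k<d-K$ | $1-p$ |
| $\mathrm{Red}_p$ | $k\ge K\binom{D+j-1}{j-1}$ | at least $1-p^j$ |

For $K\le k\ll KD$, the mask therefore meets Theorem 4.1 with $j=1$, up to the factor $(1-\alpha)^2$. It does so without knowing $S$. Once $k\ge K(D+1)$, reduction raises the connectivity to at least $1-p^2$ at the same labeling error.

The pipeline $\mathrm{Red}_p$ uses a fixed projection. Per-image SVD reproduces it when the images are deformations of a strong low-rank template. Let images be $m\times m'$ matrices, let $X_0$ have rank $q$, and take

$$\bar x_0=\beta X_0,\qquad S=\{AX_0+X_0B: A\in\mathbb R^{m\times m},\ B\in\mathbb R^{m'\times m'}\}.$$

Then $D=q(m+m'-q)$. Let $\hat X_q$ be the rank-$q$ truncation of $\bar x$. The pipeline $\mathrm{SVD}_{p,n}$ quantizes $\sqrt p\,(\hat X_q-\bar x_0)+\sqrt{1-p}\,\xi'$. Its cells are the dyadic cubes of side $2^{-n}$ in $[-n,n)^d$, together with the complement of that box.

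**Theorem 4.3 (Truncated SVD).** *In this model, for fixed dimensions and every $\mu$, $p<1$, $k$ and $n$,*

$$\liminf_{\beta\to\infty}\lambda_{k+1}(\mathrm{SVD}_{p,n})\ge\lambda_{k+1}(\mathrm{Red}_p).$$

*Moreover, $\lim_{n\to\infty}\lim_{\beta\to\infty}\alpha(\mathrm{SVD}_{p,n})=\alpha(\mathrm{Red}_p)$.*

So for well-separated classes in this model, SVD begins to outperform weaker masking when $k$ reaches the order $Kq(m+m'-q)$.

### 4.3 Further Understanding of the Optimal Trade-off

**Assumption 4.4 (Step $j$).** The integer $j\ge1$ is fixed. Along a sequence of models satisfying Assumption 3.1,

$$\delta\to0,\qquad K\tbinom{D+j-1}{j-1}\le k=o(KD^j),\qquad \log|\mathcal Q|=o(KD/\gamma^2).$$

For $\lambda\in(0,1)$, let $\alpha^*(\lambda)$ be the least labeling error among pipelines in $\mathcal Q$ with $\lambda_{k+1}\ge\lambda$.

**Theorem 4.5 (Fixed Number of Classes).** *Let Assumption 4.4 hold with $K,\gamma,\lambda$ fixed. Put $p=(1-\lambda)^{1/j}$, $b=\gamma\sqrt p$ and $a=\mathrm{err}(b)$. Suppose that $p$ is $j$-admissible, $a\le1/2$ and $\mathrm{Red}_p\in\mathcal Q$. Then*

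$$a\Big(1-\frac{ab}{1-a}\sqrt{2\log(1/a)}\Big)-o_P(1)\le\alpha^*(\lambda)\le a+o_P(1).$$

Since $a\le Ke^{-b^2/4}$, the bracket tends to one as $\gamma\to\infty$. The optimal labeling error is thus asymptotic to

$$\mathrm{err}\big(\gamma(1-\lambda)^{1/(2j)}\big).$$

The bounds are already close at moderate separation. Take $K=10$ and $j=1$, and suppose that masking has labeling error $1\%$. The union bound gives $b\le4.33$. So in the limit no pipeline with the same connectivity gets below $0.86\%$.

Chen et al. (2025) estimate labeling errors between $27.9\%$ and $48.3\%$ on CIFAR-10, so large values of $\alpha$ also matter. With many classes, these can be treated exactly.

**Theorem 4.6 (Many Classes).** *Let Assumption 4.4 hold with $K\to\infty$ and $2\log K/\gamma^2\to r\in(0,1)$. If $j\ge3$ is odd, assume $r^j>1/25$. For fixed $\lambda\in(0,1)$,*

$$\alpha^*(\lambda)\ge\Big(1-\frac{1-\lambda}{r^j}\Big)_+-o_P(1).$$

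*Conversely, consider the pipeline that applies $\mathrm{Red}_p$ with probability $t$ and otherwise outputs a blank. For every $\eta>0$, suitable constants $p,t$ give $\lambda_{k+1}\ge\lambda$ and $\alpha\le(1-(1-\lambda)/r^j)_++\eta+o_P(1)$.*

For $j=1$, $\mathrm{Mask}_p$ can replace $\mathrm{Red}_p$ in both theorems. When $\lambda>1-r$, a mask of fixed strength and connectivity $\lambda$ has labeling error tending to one. Randomizing its strength lowers the error to $1-(1-\lambda)/r$. In particular, the factor $(1-\alpha)^2$ in Theorem 4.1 cannot simply be deleted.

**Corollary 4.7 (Best Possible Guarantee).** *Fix $K$, $j$, $\eta>0$ and a sufficiently large $\gamma$. Let Assumption 4.4 hold, with $\mathrm{Red}_{1-4/\gamma^2}\in\mathcal Q$. With probability tending to one, the minimum of (1) over $\mathcal Q$ is within a factor $1\pm\eta$ of*

$$\frac ej\,\gamma^2\,\mathrm{err}(\gamma).$$

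Here $\mathrm{err}(\gamma)$ is the limiting Bayes error of the original images, and $\gamma^2\sim4\log(1/\mathrm{err}(\gamma))$. On each step, (1) therefore exceeds the Bayes error by a logarithmic factor, whatever preprocessing is used.

## 5. Conclusions

In the Gaussian model, the value of dimensionality reduction depends on the embedding dimension. Below the scale $KD$, its effect on labeling error and connectivity is essentially matched by adjusting a random mask. Above that scale, it achieves a strictly better trade-off, which is asymptotically optimal among task-agnostic pipelines. The truncation rank and the embedding dimension should therefore be chosen together.

## Appendix A. Notations

We identify $S$ with $\mathbb R^D$. Tensors carry the Euclidean norm. The symbols $\mathbb P$ and $\mathbb E$ include the randomness of $\mu$. Assumption 3.1 implies $D\ge16$.

| Notation | Description |
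|---|---|
| $\tau$ | $\gamma^2/D$, which is at most $1/16$ |
| $\Gamma$ | the standard Gaussian measure on $\mathbb R^D$ |
| $F$ | $\Phi^{K-1}$ |
| $H(s)$ | $s\cdot\mathrm{acc}^{-1}(s)$, for $1/K\le s<1$ |
| $G,\ U,\ z$ | $P_S\xi,\quad G/\lvert G\rvert,\quad \mu_y+G$ |
| $\rho_j(\mu)$ | $\sum_c\mathbb E_\mu\big\lvert\mathbb E_\mu[1_{\{y=c\}}U^{\otimes j}\mid x]\big\rvert^2$ |

For any pipeline, the conditional law of $x$ given $(\mu,y,G)$ depends only on $z$.

## Appendix B. Lemmas

**Lemma B.1 (Ehrhard, 1983; Borell, 1975; Sudakov and Tsirelson, 1978).**

*(a) For nonempty convex sets $A,B$ and $0<t<1$,*
$$\Phi^{-1}\big(\Gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\Gamma(A))+(1-t)\,\Phi^{-1}(\Gamma(B)).$$

*(b) A set of Gaussian measure $\Phi(t)$ has Gaussian surface area at least $\varphi(t)$.*

*(c) If $f$ is $C$-Lipschitz and $u>0$, then $\Gamma(f\le\int f\,d\Gamma-u)\le e^{-u^2/(2C^2)}$.*

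The next lemma is the main new ingredient. Suppose one must pick out a sample of a Gaussian mixture from among $K-1$ standard Gaussian samples. For a given success probability, a pure shift has the smallest mean score norm on the event of success.

**Lemma B.2 (Score Inequality).** *Let $\nu$ be a probability measure on $\mathbb R^D$ other than the point mass at $0$, and put*

$$L(v)=\int e^{\langle h,v\rangle-|h|^2/2}\,\nu(dh).$$

*Let $W_1\sim L\,d\Gamma$ and $W_2,\dots,W_K\sim\Gamma$ be independent. Put $A=\{L(W_1)>\max_{c\ge2}L(W_c)\}$ and $s=\mathbb P(A)$. Then $1/K\le s<1$ and*

$$\mathbb E\big[|\nabla\log L(W_1)|\,1_A\big]\ge H(s).$$

*Equality holds when $\nu$ is a point mass. The function $H$ is convex.*

*Proof.* **Reduction to one dimension.** The function $\log L$ is convex and real analytic. It is nonconstant because $\Delta L>0$. Hence it is unbounded above and its level sets are null. So

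$$\theta(u)=\Phi^{-1}\big(\Gamma(\log L\le u)\big)$$

is an increasing bijection from $(\inf\log L,\infty)$ to $\mathbb R$. It is concave by Lemma B.1(a), so its inverse $\psi$ is convex and increasing.

Put $\ell=e^\psi$ and $Z=\theta(\log L)$. Under $\Gamma$, the variable $Z$ is standard normal and $L=\ell(Z)$. Therefore

$$\int\ell\varphi=1,\qquad\int\ell F\varphi=s.$$

Both $\ell$ and $F$ increase, so $s\ge\int F\varphi=1/K$. Also $s<1$, since $F<1$.

**Isoperimetry.** The expectation in the lemma equals $J=\int F(Z)|\nabla L|\,d\Gamma$. The set $\{L\le\ell(t)\}$ has measure $\Phi(t)$. The coarea formula and Lemma B.1(b) give $J\ge\int\ell'F\varphi$.

Let $R(t)=tF(t)-F'(t)$. This function is bounded below, and $(F\varphi)'=-R\varphi$. Integrate by parts on $(-\infty,t]$. The boundary term vanishes at $-\infty$ and is nonnegative at $t$. Letting $t\to\infty$ gives

$$J\ge\int\ell R\varphi. \tag{3}$$

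**Comparison with a shift.** A direct computation gives

$$\frac{R'}{F'}=2t+\frac{\Phi}{(K-1)\varphi}-(K-2)\frac{\varphi}{\Phi}.$$

This is increasing, because $\Phi/\varphi$ is. Hence $R$ is a convex function of $F$.

Let $b=\mathrm{acc}^{-1}(s)$ and $\ell_b(t)=e^{bt-b^2/2}$. Then

$$\int(\ell-\ell_b)\varphi=\int(\ell-\ell_b)F\varphi=0. \tag{4}$$

Suppose $\ell\ne\ell_b$. By convexity of $\psi$ and (4), the set $I=\{\ell<\ell_b\}$ is a nonempty open interval other than $\mathbb R$. If it were a half-line with endpoint $t_1$, then $(\ell-\ell_b)(F-F(t_1))$ would have constant sign and a nonzero integral, contrary to (4). So $I=(t_1,t_2)$ is bounded.

Choose $c_0,c_1$ so that $R-c_0-c_1F$ vanishes at $t_1$ and $t_2$. By convexity it is nonpositive on $I$ and nonnegative elsewhere. Its product with $\ell-\ell_b$ is thus nonnegative, and (4) gives

$$\int\ell R\varphi\ge\int\ell_bR\varphi=\int\ell_b'F\varphi=bs.$$

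This also holds when $\ell=\ell_b$. With (3), it proves the inequality. If $\nu$ is the point mass at $h$, then $|\nabla\log L|=|h|$ and $s=\mathrm{acc}(|h|)$, which gives equality.

Finally, $H'(s)=b+\mathrm{acc}(b)/\mathrm{acc}'(b)$. This increases with $b$, because $\mathrm{acc}$ is a convolution of log-concave functions and hence log-concave. ∎

**Lemma B.3 (Spectral Bound).** *For every pipeline, every $\mu$ and $1\le j\le D$,*

$$\rho_j\le1-\lambda_{k+1}+\frac{k}{K\binom Dj}+\frac{2j^2}{D}.$$

*Proof.* For $I\subset[D]$ with $|I|=j$, put $U_I=\prod_{i\in I}U_i$. These variables are orthogonal by sign symmetry. Since $U$ is independent of $|G|$,

$$v:=\mathbb EU_I^2=1/\mathbb E|G|^{2j}=\prod_{i=0}^{j-1}(D+2i)^{-1}.$$

So the $N=K\binom Dj$ functions $g_{c,I}=\sqrt{K/v}\,1_{\{y=c\}}U_I$ of $(\bar x,y)$ are orthonormal. The Gram matrix of the $Tg_{c,I}$ has eigenvalues in $[0,1]$. By (2), at most $k$ of them exceed $1-\lambda_{k+1}$. Its trace is thus at most $k+N(1-\lambda_{k+1})$.

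Each $U_I$ occurs $j!$ times in $U^{\otimes j}$. The entries with distinct indices have total second moment

$$\kappa=j!\binom Djv=\prod_{i=0}^{j-1}\frac{D-i}{D+2i}\ge1-\frac{3j^2}{2D}.$$

They contribute at most $\kappa(1-\lambda_{k+1}+k/N)$ to $\rho_j$. The other entries contribute at most $1-\kappa$. ∎

**Lemma B.4 (Concentration).** *For every pipeline and $\epsilon>0$, each of the events $\{\alpha<\mathbb E\alpha-\epsilon\}$, $\{\alpha>\mathbb E\alpha+\epsilon\}$ and $\{\rho_j<\mathbb E\rho_j-j\epsilon\}$ has probability at most $\exp(-\epsilon^2KD/(18\gamma^2))$.*

*Proof.* Shifting $\Gamma$ by a vector $h$ changes the mean of a $[0,1]$-valued function by at most $|h|/\sqrt{2\pi}\le0.4|h|$. So the error of any fixed classifier is $(0.4/K)$-Lipschitz in each $\mu_c$. The same holds for the infimum $\alpha$.

Next,

$$\rho_j=\sup_f\ \mathbb E_\mu\Big[2\langle f_y(x),U^{\otimes j}\rangle-\sum_c|f_c(x)|^2\Big].$$

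The maximizer $f_c=\mathbb E_\mu[1_{\{y=c\}}U^{\otimes j}\mid x]$ satisfies $\sum_c|f_c|^2\le1$, so we may restrict to such $f$. Let $\varphi_D$ be the density of $\Gamma$. The derivative of $v\mapsto(v/|v|)^{\otimes j}\varphi_D(v)$ in a unit direction has $L^1$ norm at most

$$j\,\mathbb E|G|^{-1}+\mathbb E|G_1|\le\frac{j}{\sqrt{D-2}}+0.8\le0.27j+0.8.$$

For fixed $f$, write the expectation given $y=c$ as an integral over $z$. Its Lipschitz constant in $\mu_c$ is at most $2(0.27j+0.8)+0.4\le3j$. Hence $\rho_j$ is $(3j/K)$-Lipschitz in each $\mu_c$.

Both $\alpha$ and $\rho_j/j$ are therefore $3\sqrt{\tau/K}$-Lipschitz functions of the standard Gaussian vector $\mu/\sqrt\tau$. Apply Lemma B.1(c). ∎

## Appendix C. Proofs of main results

### Proof of Theorem 4.1

Fix a pipeline and put $W_c=\mu_c/\sqrt\tau$.

**Step 1: a change of measure.** Define $d\tilde{\mathbb P}=w\,d\mathbb P$ with $w=(1-\tau)^{D/2}e^{|\mu_y|^2/2}$. Then $\mathbb Ew=1$ and

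$$\mathbb Ew^2=\Big(1+\frac{\tau^2}{1-2\tau}\Big)^{D/2}\le e^{\delta^2},\qquad d_{\rm TV}(\tilde{\mathbb P},\mathbb P)\le\tfrac12\sqrt{e^{\delta^2}-1}\le\delta. \tag{5}$$

Under $\tilde{\mathbb P}$, the label is still uniform and independent of $(z,x)$. Given $y$, we have $W_y\sim N(0,(1-\tau)^{-1}I)$, and the other $W_c$ remain standard Gaussian. Since $z=\sqrt\tau W_y+G$, the law of $W_y$ given $(z,x,y)$ is exactly $N(\sqrt\tau z,I)$.

Consequently, given $(x,y)$, the vectors $W_c$ are distributed as in Lemma B.2, with $W_y$ in the role of $W_1$. The measure $\nu$ is the law of $\sqrt\tau z$ given $x$. Almost surely it is not the point mass at $0$. Write $L_x$ for the corresponding density.

By Bayes' formula, $\hat y=\arg\max_cL_x(W_c)$ is the best predictor of $y$ from $(x,\mu)$ under $\tilde{\mathbb P}$. Put $A=\{\hat y=y\}$. By (5),

$$s:=\tilde{\mathbb P}(A)\ge1-\mathbb E\alpha-\delta. \tag{6}$$

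Bayes' formula also gives

$$\nabla\log L_x(W_y)=\sqrt\tau\,\tilde{\mathbb E}[z\mid\mathcal F],\qquad\mathcal F=\sigma(x,y,\mu).$$

Since $w$ is $\mathcal F$-measurable, conditional expectations given $\mathcal F$ agree under the two measures. Put $m_j=\mathbb E[U^{\otimes j}\mid\mathcal F]$, so that $|m_j|\le1$.

**Step 2: the score inequality.** We have $(|G|-\sqrt D)^2\le(|G|^2-D)^2/D$, and therefore $\mathbb E|z-\sqrt DU|^2\le\gamma^2+2$. Cauchy–Schwarz and (5) give $\tilde{\mathbb E}|z-\sqrt DU|\le2\gamma$. Apply Lemma B.2 given $(x,y)$, and then Jensen's inequality to $H$. Since $\sqrt{\tau D}=\gamma$ and $\sqrt\tau\le\delta$,

$$H(s)\le\gamma\,\tilde{\mathbb E}[|m_1|1_A]+2\gamma\delta.$$

Put $u=\sqrt p$ and suppose that $s\ge\mathrm{acc}(\gamma u)$. Then $H(s)\ge s\gamma u$, so

$$\tilde{\mathbb E}[|m_1|1_A]\ge su-2\delta. \tag{7}$$

**Step 3: tensor powers.** Admissibility implies

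$$t^j\ge u^j+ju^{j-1}(t-u)\qquad\text{for all }t\in[-1,1]. \tag{8}$$

For $j=1$ or even $j$, this is convexity. For odd $j\ge3$, convexity gives it on $[0,1]$. On $[-1,0]$ the difference of the two sides is concave, so it suffices to check $t=-1$. There the difference is $(j-1)u^j+ju^{j-1}-1\ge5u^j-1\ge0$.

Let $n_1$ be an $\mathcal F$-measurable unit vector with $\langle m_1,n_1\rangle=|m_1|$. By (8),

$$|m_j|\ge\mathbb E[\langle U,n_1\rangle^j\mid\mathcal F]\ge u^j+ju^{j-1}(|m_1|-u).$$

Together with (7), this proves

$$s\ge\mathrm{acc}(\gamma\sqrt p)\quad\Longrightarrow\quad\tilde{\mathbb E}[|m_j|1_A]\ge sp^{j/2}-2j\delta. \tag{9}$$

**Step 4: comparison with $\rho_j$.** Put $f_c=\mathbb E[1_{\{y=c\}}U^{\otimes j}\mid x,\mu]$. This is $\mathbb P(y=c\mid x,\mu)$ times the value of $m_j$ at $y=c$. Hence $\mathbb E[|m_j|1_A\mid x,\mu]=|f_{\hat y}|$. For every event $B$ determined by $(x,\mu)$, Cauchy–Schwarz gives

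$$\mathbb E[|m_j|1_{A\cap B}]\le\sqrt{\mathbb P(B)\,\mathbb E\rho_j}. \tag{10}$$

**Step 5: conclusion.** By Lemma B.4 and a union bound, with the stated probability every $Q\in\mathcal Q$ satisfies

$$\alpha\ge\mathbb E\alpha-\epsilon,\qquad\rho_j\ge\mathbb E\rho_j-j\epsilon. \tag{11}$$

Suppose also that $\alpha\le\mathrm{err}(\gamma\sqrt p)-2\epsilon$. Then (6) gives $s\ge1-\alpha-2\epsilon\ge\mathrm{acc}(\gamma\sqrt p)$. Use (5), (9) and (10), with $B$ the whole space:

$$\sqrt{\mathbb E\rho_j}\ge sp^{j/2}-3j\delta\ge(1-\alpha)p^{j/2}-5j\epsilon.$$

Thus $\mathbb E\rho_j\ge(1-\alpha)^2p^j-10j\epsilon$, and so $\rho_j\ge(1-\alpha)^2p^j-11j\epsilon$.

The claim is trivial if $j\epsilon>1$. Otherwise $j\le1/\delta\le\sqrt D$, which gives $2j^2/D\le2j\epsilon$. Lemma B.3 finishes the proof. ∎

### Proof of Theorem 4.2

**Labeling error.** For the mask, condition on the revealed set $\Omega$, subtract $\bar x_0$ and fill the hidden pixels with fresh standard Gaussian noise. This does not change $\alpha$. In all three cases the observation is then

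$$X=\mu'_y+\zeta,\qquad\zeta\sim N(0,I_d),$$

where the $\mu'_c$ are independent $N(0,C)$. For the mask $C=\tau P_\Omega P_SP_\Omega$, and otherwise $C=p\tau P_S$.

In each case $C$ has rank at most $D$ and norm at most $\tau$, so $\operatorname{tr}C^2\le\delta^2$. Also $\operatorname{tr}C=p\gamma^2+O_P(\delta)$. For the mask, this holds because $\operatorname{tr}C=\tau\sum_{i\in\Omega}(P_S)_{ii}$ has mean $p\gamma^2$ and variance at most $\tau^2D=\delta^2$.

Reweight the law, given $\Omega$, by a density proportional to $e^{|\mu'_y|^2/2}$. The computation (5), applied to each eigenvalue of $C$, shows that this moves it by at most $\delta$ in total variation. Under the new law, the rule $\arg\max_c\langle\mu'_c,X\rangle$ is Bayes optimal. Its error under the original law is therefore within $2\delta$ of $\mathbb E\alpha$.

Given $(\Omega,y,\mu'_y,\zeta)$, the $K-1$ incorrect scores are independent $N(0,X^\top CX)$. The correct score is $|\mu'_y|^2+|\mu'_y|g$, with $g$ standard normal. The quadratic forms $|\mu'_y|^2$ and $X^\top CX$ have, given $\Omega$, means $\operatorname{tr}C+O(\delta^2)$ and variances $O(\delta^2)$. So both equal $p\gamma^2+O_P(\delta)$.

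The rule thus succeeds with probability $\mathbb EF(\gamma\sqrt p+g+o_P(1))$. This is $\mathrm{acc}(\gamma\sqrt p)+o(1)$, because $F$ is monotone and $\mathrm{acc}$ is $1$-Lipschitz for every $K$. Finally, Lemma B.4 gives $\alpha=\mathbb E\alpha+o_P(1)$.

**Lower bounds on $\lambda_{k+1}$.** We use $\|Tg\|\le\|\mathbb E_\mu[g\mid x,y]\|$.

For the mask, let $g$ be orthogonal to the $K$ class indicators. Pixels are independent within a class, so $g$ has a Hoeffding decomposition $\sum_{I\ne\emptyset}g_I$ there. Then

$$\|\mathbb E_\mu[g\mid x,y]\|^2=\sum_{I\ne\emptyset}p^{|I|}\|g_I\|^2\le p\|g\|^2.$$

For $\mathrm{Noise}_p$, conditioning on $(x,y)$ multiplies the squared norm of the degree-$i$ Hermite component in $\xi$ by $p^i$. This gives the same bound.

For $\mathrm{Red}_p$, conditioning first averages out $\xi-G$ and then acts in this way on $G$. Take $V$ in (2) to be spanned by the class indicators times the polynomials in $G$ of degree less than $j$. Its dimension is $K\binom{D+j-1}{j-1}$, and $\|Tg\|^2\le p^j\|g\|^2$ on $V^\perp$.

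**Upper bounds on $\lambda_{k+1}$.** For the mask, every function $g$ of the first pixel has $\|Tg\|^2\ge p\|g\|^2$. These functions form an infinite-dimensional space. For $\mathrm{Noise}_p$, take $g=\langle v,\xi\rangle$ with $v$ orthogonal to all the $\mu_c$. Then $\|Tg\|^2=p\|g\|^2$, on a space of dimension at least $d-K$. ∎

### Proof of Theorem 4.3

Near $X_0$, truncation is the nearest-point projection onto the smooth manifold of rank-$q$ matrices. The derivative of such a projection at a point of the manifold is the orthogonal projection onto the tangent space (Lewis and Malick, 2008). Here the tangent space is $S$. Truncation is positively homogeneous, so for every $(y,\xi)$,

$$\hat X_q-\beta X_0\longrightarrow P_S(\mu_y+\xi)\qquad(\beta\to\infty).$$

The probability of each output cell is a continuous function of the left side. By dominated convergence, the law of $(y,x,x^+)$ converges to the corresponding law for $\mathrm{Red}_p$ followed by quantization. There are finitely many cells, and each has positive limiting probability. Hence $\alpha$ and the eigenvalues of the normalized adjacency matrix converge.

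Quantization composes $T$ with a contraction, so it cannot decrease $\lambda_{k+1}$. This proves the first claim.

As $n\to\infty$, the partitions refine one another and generate the Borel sets. The posterior class probabilities converge by the martingale convergence theorem. Since $\alpha=1-\mathbb E_\mu\max_c\mathbb P_\mu(y=c\mid x)$, the second claim follows. ∎

In the remaining proofs, choose $\epsilon\ge\delta$ tending to zero slowly enough that (11) holds for all $Q\in\mathcal Q$ with probability tending to one. Assumption 4.4 permits this. By Theorem 4.2 with $p=1$, the original images have Bayes error $\mathrm{err}(\gamma)+o_P(1)$. So, uniformly over pipelines,

$$\alpha\ge\mathrm{err}(\gamma)-o_P(1). \tag{12}$$

### Proof of Theorem 4.5

The upper bound is Theorem 4.2. For the lower bound, fix $p'>p/(1-a)^2$ and consider a pipeline with $\lambda_{k+1}\ge\lambda=1-p^j$.

If $p'\le1$, then $p'$ is $j$-admissible. Suppose $\alpha\le\mathrm{err}(\gamma\sqrt{p'})-2\epsilon$. Then $\alpha\le a$, and Theorem 4.1 gives $p^j\ge(1-a)^2p'^j-o(1)$, which is eventually false. If $p'>1$, use (12). In both cases $\alpha\ge\mathrm{err}(\gamma\sqrt{p'})-o_P(1)$. Letting $p'$ decrease yields

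$$\alpha^*(\lambda)\ge\mathrm{err}\big(b/(1-a)\big)-o_P(1).$$

Let $Z_*$ be the maximum of $K-1$ independent standard normal variables, and let $g$ be a further independent one. With $E_t=\{g+t<Z_*\}$, we have $\mathrm{err}(t)=\mathbb P(E_t)$ and $\mathrm{err}'(t)=\mathbb E[g1_{E_t}]$. Jensen's inequality gives $e^{u\mathbb E[g\mid E_t]}\le e^{u^2/2}/\mathbb P(E_t)$ for all real $u$. Optimizing in $u$, for $t\ge b$,

$$|\mathrm{err}'(t)|\le\mathrm{err}(t)\sqrt{2\log(1/\mathrm{err}(t))}\le a\sqrt{2\log(1/a)}.$$

The last step uses $\mathrm{err}(t)\le a\le1/2$. Integrate from $b$ to $b/(1-a)$. ∎

### Proof of Theorem 4.6

Put $t_0=\sqrt{2\log K}$. The maximum of $K-1$ independent standard normal variables is $t_0+o_P(1)$. Hence $\mathrm{acc}(\gamma\sqrt p)$ tends to $0$ for $p<r$ and to $1$ for $p>r$.

**Lower bound.** Keep the notation of the proof of Theorem 4.1. Let $\theta_x,\psi_x,\ell_x$ be the functions that the proof of Lemma B.2 associates with $L_x$. Put

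$$Z_c=\theta_x(\log L_x(W_c)),\qquad Z_*=\max_{c\ne y}Z_c.$$

Under $\tilde{\mathbb P}$ and given $(x,y)$, the $Z_c$ are independent. Those with $c\ne y$ are standard normal, and $Z_y$ has density $\ell_x\varphi$. This density is at most $1$. Indeed, if $\sigma$ is a subgradient of $\psi_x$ at $t$, then

$$1=\int\ell_x\varphi\ge\ell_x(t)\varphi(t)\int e^{(\sigma-t)v-v^2/2}\,dv\ge\sqrt{2\pi}\,\ell_x(t)\varphi(t).$$

The event $B=\{\max_cZ_c>t_0\}$ is determined by $(x,\mu)$. Since $A=\{Z_y>Z_*\}$,

$$\tilde{\mathbb P}(A\triangle B)\le\tilde{\mathbb P}(Z_*>t_0)+\tilde{\mathbb E}\min\{1,(t_0-Z_*)_+\}=o(1),$$

uniformly over pipelines. Thus $\mathbb P(B)=s+o(1)$, and (5) and (10) give

$$\tilde{\mathbb E}[|m_j|1_A]\le\sqrt{s\,\mathbb E\rho_j}+o(1).$$

Suppose that (11) holds and $\lambda_{k+1}\ge\lambda$. Lemma B.3 gives $\mathbb E\rho_j\le1-\lambda+o(1)$. Fix a $j$-admissible $p<r$. If $s<\mathrm{acc}(\gamma\sqrt p)$, then $s=o(1)$. Otherwise (9) gives

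$$sp^{j/2}\le\sqrt{s(1-\lambda)}+o(1).$$

In both cases $s\le(1-\lambda)/p^j+o(1)$. By (6) and (11), $1-\alpha\le s+o(1)$. Let $p\uparrow r$.

**Upper bound.** Take $p\in(r,1)$ and $t=\min\{1,(1-\lambda)/p^j\}$. On mean-zero functions, the blank output multiplies $\|Tg\|^2$ by $t$. The proof of Theorem 4.2 then gives $\lambda_{k+1}\ge1-tp^j\ge\lambda$ and $\alpha\le1-t+o_P(1)$. Choose $p$ close to $r$. ∎

### Proof of Corollary 4.7

Put $a_0=\mathrm{err}(\gamma)$. In this proof $o(1)$ refers to $\gamma\to\infty$. For each $\gamma$, go far enough along the sequence that $2\epsilon$ and the remainders in Theorems 4.1 and 4.2 and in (12) are at most $a_0^2$, with probability tending to one.

In the definition of $\mathrm{err}(b)$, one given competitor beats the correct class with probability $\Phi(-b/\sqrt2)$. Two given competitors both do so with probability at most $e^{-b^2/3}$. The Bonferroni inequalities give $\mathrm{err}(b)\sim(K-1)\Phi(-b/\sqrt2)$. Hence, uniformly for $0\le t\le3\log\gamma$,

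$$\mathrm{err}\big(\sqrt{\gamma^2-4t}\big)=(1+o(1))\,e^ta_0.$$

The pipeline $\mathrm{Red}_{1-4/\gamma^2}$ thus has $\alpha=(e+o(1))a_0$ and $\lambda_{k+1}\ge(4j-o(1))/\gamma^2$. This gives the upper bound.

For the lower bound we may assume $\alpha\le\gamma^2a_0$, since otherwise the term $8\alpha$ suffices. By (12), there is $t\in[0,3\log\gamma]$ with $\alpha+a_0^2=\mathrm{err}(\sqrt{\gamma^2-4t})$. The value $p=1-4t/\gamma^2$ is $j$-admissible for large $\gamma$, so Theorem 4.1 gives

$$\lambda_{k+1}\le\frac{4jt}{\gamma^2}+2\alpha+a_0^2=\frac{4j(t+t')}{\gamma^2},\qquad 0<t'=o(1).$$

Since $e^t/(t+t')\ge e^{1-t'}$, we obtain $4\alpha/\lambda_{k+1}\ge(e-o(1))\gamma^2a_0/j$. ∎

## Appendix D. Limitations

- The results concern the population quantities $\alpha$ and $\lambda_{k+1}$ and the guarantee (1). They do not bound the error of a trained network from below.
- The matching pipelines use isotropic noise within each class. With a structured random background, Theorem 4.1 still holds, but masking need not attain it, and preprocessing may help even for small $k$. Theorem 4.3 covers per-image SVD only in the limit of a strong template.
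- At fixed $K$ and $\gamma$, the two bounds in Theorem 4.5 differ by the stated factor. We have not determined the trade-off inside the transition windows $k\asymp KD^j$, or for odd $j\ge3$ outside the admissible range.
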